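# ALLOCATION-DEPENDENT DISTORTION WITH MANY GROUPS IS NP-HARD TO APPROXIMATE WITHIN ANY CONSTANT

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair k-means Consensus Clustering (FKCC) multiplies the distortion of each group–cluster cell by $p_{tq}^{\alpha}$, where $p_{tq}$ is the fraction of group $t$ placed in cluster $q$. At $\alpha=0$ this is k-means, which has constant-factor approximations in every dimension and is exactly solvable on the line. We prove that every positive rational exponent, including the proposed $\alpha=2$, destroys these guarantees. When the numbers of groups and clusters are part of the input, the objective is NP-hard to approximate within any constant factor. This holds for points on the real line, and for the raw association vectors of an ensemble of nested, possibly repeated, base partitions. For every fixed $\delta>0$, it persists when the algorithm may use $k+k^{1-\delta}$ clusters and is compared with the optimum for $k$. The proof plays two effects of the coefficient against each other. One penalizes coincident omissions of centers, and the other forces omissions at different scales to be correlated.

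## 1 Introduction

A clustering ensemble merges several base partitions into one consensus. To account for protected groups, Anonymous (2027) proposed weighting the distortion of each group–cluster cell by a power of the group's allocation to that cluster. The resulting FKCC objective imposes no fairness constraint, and it performs well on benchmarks. Its solver is guaranteed only to reach a solution that no single reassignment improves.

There is reason to hope for a global guarantee. The objective is a sum over disjoint groups, every assignment is feasible, and the groups decouple once the centers are fixed. The coefficients are low-degree polynomials, and removing them leaves k-means. This raises the question: *can allocation weight the distortion without losing the approximability of k-means?*

With an unrestricted number of groups, the answer is no for every positive rational exponent, unless P = NP. The obstruction concerns the objective, so it applies to every polynomial-time solver.

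Two effects of the coefficient are responsible. First, objects with no nearby center can be spread over many distant centers, at a cost superlinear in their number. This penalizes solutions in which many omitted centers affect the same group. Second, a few outliers cannot cheaply share a center with a large mass from their own group. A group can therefore count the centers in a chain of nested regions, and one merge at the bottom can repair a shortage at every level. This rewards solutions whose omissions are correlated across scales. We show that it is NP-hard to meet both demands within any constant.

Our contributions are the following.

- We prove NP-hardness of every constant approximation factor for each fixed rational $\alpha>0$, with $k$ and the number of groups part of the input. It holds on the line and for nested ensembles, and it allows $k^{1-\delta}$ extra clusters.
- Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, we exclude a factor of order $(\log^* n)^{\alpha/(\alpha+1)}$ on the same inputs.
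- We give a gap amplification on trees that works although the solution may revise its earlier choices at a linear cost.

## 2 Related Work

**Consensus and size-weighted clustering.** K-means consensus clustering applies k-means to association vectors (Wu et al., 2015). It inherits a constant-factor approximation (Kanungo et al., 2004), and k-means on the line is solved by dynamic programming (Bellman, 1973). FKCC with singleton groups is k-means, which is APX-hard in high dimension (Awasthi et al., 2015). With one group and $\alpha=1$, it is $\ell_2^2$ min-sum clustering up to scaling, which is hard to approximate within $1.056$ (Karthik et al., 2025). These small constants are the only earlier lower bounds for FKCC that we know. Metric min-sum clustering has an $O(\log n)$-approximation (Behsaz et al., 2019).

**Hardness of fair clustering.** Known superconstant lower bounds rest on other mechanisms. Examples are a maximum over groups (Bhattacharya et al., 2014) and hard constraints on overlapping groups (Bandyapadhyay et al., 2024). On the line, Cheng et al. (2026) exclude factors below 3 for k-means under representation constraints. FKCC has none of these features.

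**Gap amplification.** The closest technique is that of Carlson et al. (2026), who tensor a label cover instance to prove superconstant hardness for $\ell_p$-shortest path. Our recursive tests follow their idea. In their setting, the graph forces a path to stay in the branch it has entered. Clustering has no such constraint, so we must create commitment through the objective and allow it to be broken. Our use of widely separated scales resembles the hardness proof for non-uniform k-center (Chakrabarty et al., 2016). The pigeonhole argument over rapidly growing scales is familiar from strong regularity lemmas (Alon et al., 2000).

## 3 Allocation-Dependent Consensus Clustering

An instance consists of objects $\mathbf h_1,\dots,\mathbf h_n\in\mathbb Q^d$, divided into $T$ disjoint groups of sizes $n_1,\dots,n_T$. Objects may coincide and are listed individually. A *solution* assigns each object to a cluster $q$, whose center $\mathbf u_q$ may be any point of $\mathbb R^d$.

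Let $n_{tq}$ be the number of objects of group $t$ in cluster $q$, and let $\ell_{tq}$ be the sum of their squared distances to $\mathbf u_q$. The objective is

$$
J_\alpha=\sum_{t,q}\Big(\frac{n_{tq}}{n_t}\Big)^{\alpha}\ell_{tq}=\sum_t n_t^{-\alpha}f_t,\qquad f_t=\sum_q n_{tq}^{\alpha}\,\ell_{tq}. \tag{1}
$$

Write $\mathrm{OPT}_k$ for its minimum over solutions with at most $k$ clusters. Splitting a cluster never increases the optimal cost, so for $k\le n$ this is also the minimum over exactly $k$ nonempty clusters.

The *raw association vector* of an object concatenates its one-hot memberships in the base partitions. The squared distance between two such vectors is twice the number of base partitions that separate the objects. An ensemble is *nested* if its partitions form a chain under refinement, with repetitions allowed.

## 4 Theoretical Analysis

### 4.1 Inapproximability

**Theorem 1 (No constant factor).** *Fix a rational $\alpha>0$ and constants $K\ge1$ and $\delta\in(0,1)$. Given an instance, an integer $k$ and a rational $\theta>0$, it is NP-hard to distinguish*

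$$
\mathrm{OPT}_k\le\theta\qquad\text{from}\qquad \mathrm{OPT}_{k+\lfloor k^{1-\delta}\rfloor}>K\theta .
$$

*The number of groups is part of the input. The statement holds under either of the following restrictions:*

*(a) $d=1$;*

*(b) the objects are the raw association vectors of a nested ensemble, whose size is part of the input.*

**Corollary 1 (A growing factor).** *For each rational $\alpha>0$ there is $c_\alpha>0$ such that, under either restriction, no polynomial-time algorithm approximates $\mathrm{OPT}_k$ within $c_\alpha(\log^* n)^{\alpha/(\alpha+1)}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

Section 4.2 constructs a hard selection problem on a tree, and Section 4.3 encodes it as a clustering instance. The proofs are in the appendices.

### 4.2 Selections on a Decision Tree

**Checks.** Let $\psi$ be a 3-CNF formula with three distinct variables in each clause. Let $\mathcal X$ be its set of clauses and $\nu=|\mathcal X|$. Call $\psi$ *far* if every assignment falsifies at least an $\varepsilon_0$ fraction of the clauses. Our only external tool is the PCP theorem: for some rational $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from far ones (Arora et al., 1998; Håstad, 2001). Put $\varepsilon=\varepsilon_0/72$.

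Number the seven satisfying assignments of each clause by $[7]$ and call them *answers*. A *check* is a random set $E\subseteq\mathcal X\times[7]$, drawn as follows. Choose a uniform clause $X$.

- With probability $1/2$, set $X'=X$ and $E=\{X\}\times[7]$.
- Otherwise choose a uniform variable $x$ of $X$, a uniform clause $X'$ containing $x$, and a uniform bit $\beta$. Set
$$E=\{(X,a):a\text{ sets }x=\beta\}\cup\{(X',a):a\text{ sets }x=1-\beta\}.$$

Both $X$ and $X'$ are uniformly distributed. Each pair belongs to $E$ with probability $1/\nu$, and $|E|\le8$. If the answers $\sigma(X)$ come from one satisfying assignment of $\psi$, then $E$ contains exactly one pair of the form $(X,\sigma(X))$.

**Parameters.** Fix an integer $C\ge1$, which will determine the gap. Define

$$
\begin{gathered}
\eta=\big\lceil 2(4C)^{1/\alpha}\big\rceil^{-1},\qquad S=8C/\eta,\qquad r_0=0,\qquad r_{s+1}=r_s+\Big\lceil\frac{2000\,C\,7^{r_s}}{\varepsilon\eta^2}\Big\rceil,\\
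L=2r_S,\qquad R=7^L,\qquad D=4R^2/\eta .
\end{gathered}\tag{2}
$$

These numbers do not depend on $\psi$, and $R-1\ge4C$.

**The tree.** The *decision tree* has $L$ stages. Each stage consists of one level of *question nodes* followed by $D$ levels of *choice nodes*. A question node has one child for each clause. A choice node has $R$ outgoing edges, called *gates*, indexed by the words in $[7]^L$. The *label* of a gate in stage $j$ consists of the first $j$ letters of its index. The leaves below stage $L$ are *terminals*.

The *random path* starts at the root and repeatedly moves to a uniform child. A label in stage $j$ is meant to answer the $j$ clauses met so far on this path.

**Tests.** Fix $j\in[L]$. Let $V_0,\dots,V_{j-1}$ be the question nodes of stages $1,\dots,j$ on the random path. Let $V_j$ be its node on an independent, uniform choice level of stage $j$. For a word $g\in[7]^i$, define a random set of gates $\mathrm{Test}_i(v,g)$ recursively.

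- $\mathrm{Test}_j(v,g)$ consists of the gates of $v$ with label $g$.
- For $i<j$, draw a check $E$. Independently for each $(X,a)\in E$, draw $v'$ from the law of $V_{i+1}$, given that $V_i=v$ and that the path takes the child $X$ of $v$. Return the union of independent copies of the sets $\mathrm{Test}_{i+1}(v',ga)$.

Let $\mathcal E_j$ be $\mathrm{Test}_0$ at the root with the empty word. A gate determines the sequence of pairs $(X,a)$ that could lead to it, and each pair is drawn with probability $1/\nu$. Hence every set $\Gamma$ of gates satisfies

$$
\mathbb E\,|\Gamma\cap\mathcal E_j|=\mathbb E\,[\text{number of gates of }V_j\text{ in }\Gamma]. \tag{3}
$$

**Selections.** A *selection* is a set $\Gamma$ containing at most one gate of each choice node. For $b\in[L]$, let $W_b$ be the set of length-$b$ prefixes of the labels of the selected gates that the random path traverses. Labels shorter than $b$ are ignored.

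**Proposition 1 (Consistent selections fail the tests).** *If $\psi$ is far, no selection $\Gamma$ has all three of the following properties.*

1. *Averaged over the $LD$ choice levels, the node of the random path has no selected gate with probability at most $1/4$.*
2. $\frac1L\sum_{b=1}^L\mathbb E|W_b|\le C$.
3. $\frac1L\sum_{j=1}^L\mathbb E|\Gamma\cap\mathcal E_j|^{\alpha+1}\le C$.

A satisfying assignment gives a selection at every choice node with $|W_b|\le1$ and $|\Gamma\cap\mathcal E_j|=1$. For a far formula, the second property limits how often earlier answers can be revised. The test then behaves like a critical branching process that usually dies out, while its mean stays near one. This contradicts the third property. Appendix A gives the proof.

### 4.3 The Clustering Instance

**Sites.** Form the *site tree* from the decision tree in three steps:

1. Subdivide every gate by a vertex, also called a gate.
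2. Replace every choice node by a path of $R-1$ *slots*, with its gates attached to the lowest slot. Identify the choice node with its highest slot.
3. Give each terminal two leaf children, called *twins*.

All leaves have the same depth $H$. Measure heights from the leaves, so that terminals have height one. Let $M$ be the number of vertices, and set

$$
\gamma=\frac{\alpha}{\alpha+1},\quad \Lambda=\big\lceil (C(4M)^{\alpha+4})^{1/\gamma}\big\rceil,\quad \Delta=\Lambda^{H+1},\quad \Theta=\Delta^2,\quad N=\big\lceil M(4\Theta)^{1/\alpha}\big\rceil. \tag{4}
$$

Place a *site* for each vertex, and *hub sites* $z_0,\dots,z_N$, in a Euclidean space so that:

- **(G1)** Distinct vertices whose lowest common ancestor has height $h$ are at distance in $[\Lambda^h,4M\Lambda^h]$. Sibling twins are at distance at most $2\Lambda$.
- **(G2)** Hub sites are at least $1/N$ apart. Each is at distance in $[\Delta,3\Delta]$ from every tree site.

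Appendix B.1 realizes these conditions both on the line and by a nested ensemble.

Let $\operatorname{nom}(w)$ be the number of twins and slots in the subtree of $w$, including $w$. The number of clusters is

$$k=N+1+\operatorname{nom}(\text{root}).$$

This suffices to put a center at every hub site, at every twin, and at all but one gate of each choice node.

**Groups.** We first use the weighted objective $\Phi=\sum_t w_tf_t$. Appendix C converts it to Eq. (1). Define the masses

$$
m_1=\big\lceil(\Theta\Lambda^{-2})^{1/(\alpha+1)}\big\rceil,\qquad m_h=\big\lceil(\Theta\Lambda^{-2h-\gamma})^{1/(\alpha+1)}\big\rceil\quad(2\le h\le H). \tag{5}
$$

For a set $A$ of slots and gates, the *counting group* of $A$ has $m_1$ objects at every twin and $m_h$ objects at every member of $A$ of height $h$. The instance has four kinds of groups.

- **Pins.** For each hub site, there is a group with one object at that site. Its weight is $16N^2kC$.
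- **Skeleton.** This is the counting group of the set of all slots. Its weight is $2MC/\Theta$.
- **Commitment groups.** For each terminal $x$ and word $g$ with $1\le|g|\le L$, *mark* the gates above $x$ whose labels begin with $g$. Let $A$ contain the marked gates and all slots, except the highest slot of each choice node that has a marked gate. Include the counting group of $A$ with weight $1/(L\Theta\cdot\#\text{terminals})$.
- **Test groups.** For each $j\in[L]$ and each possible value $\mathcal E$ of $\mathcal E_j$, there is a group with $N$ objects at every gate in $\mathcal E$. Its weight is $\Pr(\mathcal E_j=\mathcal E)/(LN\Theta)$.

Put $\kappa=2^{2\alpha+3}$.

**Proposition 2 (Completeness).** *If $\psi$ is satisfiable, some solution with $k$ clusters has $\Phi\le\kappa+10$. In it, $z_0$ is a center and serves only objects located at $z_0$.*

**Proposition 3 (Soundness).** *If $\psi$ is far, every solution with $k'\le k$ clusters has $\Phi>(C/\kappa)(k+1-k')$.*

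The completeness bound does not depend on $C$, so the gap can be made arbitrarily large.

## 5 Conclusion

Weighting distortion by any fixed positive rational power of allocation rules out constant-factor approximation, unless P = NP. This already holds in one dimension and for nested ensembles. The reduction needs the numbers of groups and clusters to grow with the input, and the ensemble version also needs a growing ensemble size. It does not address a bounded number of groups or a constant fraction of extra clusters, and it does not conflict with good performance on benchmarks. We do not know the optimal growth rate of the approximation factor.

## A Derivations for the Decision Tree

### A.1 Loss at One Check

**Lemma 1.** *Let $\psi$ be far and let $y:\mathcal X\times[7]\to[0,1]$. Define*

$$
\mu=\frac1\nu\sum_{X,a}y(X,a),\qquad Q=\frac1\nu\sum_{X,a}y(X,a)^2,\qquad \phi=\mathbb E\Big[1-\prod_{e\in E}(1-y(e))\Big].
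$$

*Then $\phi\le\mu$ and $(2+\varepsilon)\phi^2\le2Q+24(\mu-\phi)$.*

*Proof.* Let $Y=\sum_{e\in E}y(e)$, so that $\mathbb EY=\mu$. Given $E$, toss independent coins with success probabilities $y(e)$, and let $I\le8$ count the successes. Since $I-\mathbf 1\{I>0\}\ge I(I-1)/8$,

$$
8(\mu-\phi)\ \ge\ \mathbb E[I(I-1)]\ =\ \operatorname{Var}Y+\mu^2-Q. \tag{6}
$$

In particular, $\phi\le\mu$.

Let $\sigma(X)$ maximize $y(X,\cdot)$. Put $s(X)=\sum_a y(X,a)$ and $\tau(X)=s(X)-y(X,\sigma(X))$. Then

$$
\sum_a y(X,a)^2\le s(X)\big(s(X)-\tau(X)\big)\le s(X)^2-\tau(X)^2 .
$$

With probability $1/2$ the check has $Y=s(X)$. Since $\mathbb E\,s(X)=\mu$, this gives $\mathbb E\,s(X)^2\le\mu^2+2\operatorname{Var}Y$.

Give each variable its majority value among the answers $\sigma(X)$. This assignment falsifies at least an $\varepsilon_0$ fraction of the clauses. So a uniform occurrence of a variable disagrees with the majority with probability at least $\varepsilon_0/3$. For a variable with minority fraction $\zeta\le1/2$, two independent occurrences disagree with probability $2\zeta(1-\zeta)\ge\zeta$.

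Hence, in the second type of check, $\sigma(X)$ and $\sigma(X')$ disagree on $x$ with probability at least $\varepsilon_0/3$. When they do, one of the two values of $\beta$ excludes both answers from $E$. Therefore $Y\le\tau(X)+\tau(X')$ with overall probability at least $\varepsilon_0/12$. On that event,

$$
\mu^2\le3\big((Y-\mu)^2+\tau(X)^2+\tau(X')^2\big).
$$

Taking expectations gives $\mathbb E\,\tau(X)^2\ge\varepsilon\mu^2-\frac12\operatorname{Var}Y$.

These estimates combine to $Q\le(1-\varepsilon)\mu^2+3\operatorname{Var}Y$. Bounding the variance by Eq. (6) gives $(2+\varepsilon)\mu^2\le2Q+24(\mu-\phi)$. Finally, $\phi\le\mu$. □

### A.2 Proof of Proposition 1

Suppose that $\Gamma$ has all three properties.

**Step 1: squared hitting probabilities are summable.** Fix $j$. Let $\phi_i(v,g)$ be the probability that $\mathrm{Test}_i(v,g)$ meets $\Gamma$. Define

$$
P^j_i=\mathbb E\sum_{g\in[7]^i}\phi_i(V_i,g),\qquad Q^j_i=\mathbb E\sum_{g\in[7]^i}\phi_i(V_i,g)^2 .
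$$

Then $P_0^j=\Pr(\Gamma\cap\mathcal E_j\ne\emptyset)$. Also $P_j^j=Q_j^j\le1$, since a node has at most one selected gate.

For $i<j$ and fixed $(v,g)$, apply Lemma 1 to

$$
y(X,a)=\mathbb E\big[\phi_{i+1}(V_{i+1},ga)\ \big|\ V_i=v,\ \text{the path takes child }X\big].
$$

The branches of the test are independent given the check, so the lemma's $\phi$ equals $\phi_i(v,g)$. Sum over $g$ and average over $v$. Then $\mu$ becomes $P^j_{i+1}$, and by Jensen's inequality $Q$ becomes at most $Q^j_{i+1}$. Thus

$$
P^j_i\le P^j_{i+1},\qquad (2+\varepsilon)Q^j_i\le2Q^j_{i+1}+24\,(P^j_{i+1}-P^j_i).
$$

Summing over $i$ yields

$$
\sum_{i<j}Q^j_i\le26/\varepsilon. \tag{7}
$$

Let $g^\star$ be the label of the selected gate of $V_j$, if there is one. Backward induction using $\phi\le\mu$ also gives

$$
\phi_i(v,g)\le\Pr\big(g^\star\text{ exists and begins with }g\ \big|\ V_i=v\big). \tag{8}
$$

**Step 2: the tested label has usually been traversed.** Call a choice node on the path in stage $j$ *fresh* if it has a selected gate whose label differs from the labels of all selected gates traversed earlier in that stage. At a fresh node, the path takes the selected gate with conditional probability $1/R$. This can happen at most $7^j\le R$ times in the stage. The expected number of fresh nodes is therefore at most $R^2$, and

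$$
\Pr(V_j\text{ is fresh})\le R^2/D=\eta/4. \tag{9}
$$

**Step 3: hits concentrate on a short list.** Define $W_b(i)$ like $W_b$, using only stages $1,\dots,i$. For $b\le i<j$, let $\mathcal L$ be the set of words of length $i$ whose length-$b$ prefix lies in $W_b(i)$. This list is determined by $V_i$, and $|\mathcal L|\le7^{i-b}|W_b|$.

Split the sum defining $P_i^j$ according to whether $g\in\mathcal L$. Bound the first part by Cauchy–Schwarz and the second by Eq. (8). If $g^\star$ exists and its length-$i$ prefix is outside $\mathcal L$, then either $V_j$ is fresh or $W_b(j)\ne W_b(i)$. Hence

$$
P_0^j\le P_i^j\le\sqrt{7^{\,i-b}\;\mathbb E|W_b|\;Q_i^j}+\frac\eta4+\mathbb E\big[|W_b(j)|-|W_b(i)|\big]. \tag{10}
$$

**Step 4: some scale has few revisions.** For $0\le s\le S$, let $a_s$ be the average of $\mathbb E|W_b(b+r_s)|$ over $b\in[L/2]$. This sequence is nondecreasing, and property 2 places it in $[0,2C]$. So some $s<S$ has

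$$a_{s+1}-a_s\le2C/S=\eta/4.$$

Write $r=r_s$ and $r'=r_{s+1}$. Choose $b$ uniformly from $[L/2]$, choose $j$ uniformly from $\{b+r+1,\dots,b+r'\}$, and set $i=b+r$. We average Eq. (10) over this choice.

The last term averages to at most $a_{s+1}-a_s\le\eta/4$. The average of $\mathbb E|W_b|$ is at most $2C$. There are $(L/2)(r'-r)$ distinct pairs $(i,j)$, so Eq. (7) bounds the average of $Q_i^j$ by $52/(\varepsilon(r'-r))$. By Cauchy–Schwarz and Eq. (2), the square root averages to at most

$$
\Big(\frac{104\,C\,7^r}{\varepsilon(r'-r)}\Big)^{1/2}<\frac\eta4 .
$$

Consequently, for this random $j$, the variable $Z=|\Gamma\cap\mathcal E_j|$ satisfies $\Pr(Z>0)<3\eta/4$.

Each value of $j$ has probability at most $2/L$. Property 1 and Eq. (3) therefore give $\mathbb EZ\ge1/2$, and property 3 gives $\mathbb EZ^{\alpha+1}\le2C$. By Hölder's inequality,

$$
2^{-\alpha-1}\le(\mathbb EZ)^{\alpha+1}\le2C\,\Pr(Z>0)^{\alpha}.
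$$

Thus $\Pr(Z>0)\ge\frac12(4C)^{-1/\alpha}\ge\eta$, a contradiction. □

## B Derivations for the Clustering Instance

### B.1 Realizing the Sites

**On the line.** Put the root at $0$. Put the $i$-th child of a vertex of height $h$ at distance $2i\Lambda^h$ to the right of that vertex. A subtree of height $h$ then occupies an interval of length at most $4M\Lambda^h\le\Lambda^{h+1}$, beginning at its root. This gives (G1), and the whole tree lies in $[0,\Delta]$. Setting $z_i=2\Delta+i\Delta/N$ gives (G2).

**By an ensemble.** For $1\le h\le H+1$, define a partition $\Pi_h$ of the sites. Each subtree rooted at height $h-1$ is one class, and every other site is a singleton. These partitions are nested. Include $\Lambda^{2h}$ copies of $\Pi_h$, and let objects inherit the classes of their sites.

Two vertices whose lowest common ancestor has height $h$ are separated exactly by $\Pi_1,\dots,\Pi_h$. Their squared distance thus lies in $[2\Lambda^{2h},4\Lambda^{2h}]$. A hub site has squared distance in $[2\Delta^2,4\Delta^2]$ from every other site. So (G1) and (G2) hold. Classes containing no object give coordinates that vanish on all objects, and they do not affect the optimum.

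### B.2 Proof of Proposition 2

Let $\sigma$ be the answers given by a satisfying assignment. Consider a choice node of stage $j$, reached through the clauses $X_1,\dots,X_j$. *Close* its gate with index $\sigma(X_1)\cdots\sigma(X_j)1\cdots1$, and call its other gates *open*. Put centers at all open gates, twins and hub sites. There are exactly $k$ centers, and the pins cost nothing.

**Test groups.** Every check contains exactly one pair $(X,\sigma(X))$. By induction, every value of $\mathcal E_j$ contains exactly one closed gate. Send the $N$ objects at that gate to $z_1,\dots,z_N$, one to each. Serve the other objects at their own sites. The group has $f_t\le9N\Theta$, so all test groups together contribute at most $9$.

**Counting groups.** Suppose that each member of $A$ is served by a center in its subtree that serves no other objects of the group. By (G1) and Eq. (5), the total cost of these members is at most $\xi\Theta$, where

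$$
\xi=M\cdot2^{\alpha+1}\cdot16M^2\Lambda^{-\gamma}\le\frac1{4MC}.
$$

In the skeleton, serve each twin at its own site. Match the $R-1$ slots of each choice node to its $R-1$ open gates. The contribution is at most $1/2$.

Now consider the commitment group of $(x,g)$. A choice node with no marked gate is served as in the skeleton. If its marked gate is open, that gate serves itself, and the $R-2$ remaining slots take the other open gates. If its marked gate is closed, the $R-2$ slots leave one open gate unused.

It remains to serve the closed marked gates, if any exist. They all lie on the path to $x$. Assign the objects of both twins of $x$ to one of their two centers, at cost at most

$$
(2m_1)^\alpha m_1(2\Lambda)^2\le\kappa\Theta .
$$

The lowest closed marked gate takes the freed center. Each subsequent one takes the open gate left unused at the choice node of its predecessor. All these centers lie in the required subtrees.

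For a given $x$, a closed marked gate exists only if $g$ is a prefix of the sequence of $\sigma$-answers on the path to $x$. So at most $L$ of the at most $2R\le2M$ words incur the merging cost. The commitment groups contribute at most $\kappa+2M\xi\le\kappa+1/2$. Altogether, $\Phi\le\kappa+10$. □

### B.3 Counting Centers

For a vertex $w$ of height $h\ge1$, let $B(w)$ be the open ball of radius $\Lambda^{h+1}/4$ around its site. Condition (G1) and $\Lambda\ge32M$ give three facts:

- $B(w)$ contains the ball of every descendant of $w$.
- Incomparable vertices have disjoint balls.
- The site of $w$ is at distance at least $\frac34\Lambda^h$ from the ball of any proper descendant.

Centers are counted with multiplicity.

**Lemma 2.** *Suppose that $N+1$ "hub centers" lie within $1/(4N)$ of the respective hub sites, and that there are at most $M$ other centers. If the counting group of $A$ has $f_t<\Theta/4$, then each $B(w)$ contains at least as many centers as there are twins and members of $A$ in the subtree of $w$.*

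*Proof.* An object assigned to a hub center would cost at least $(\Delta-1)^2\ge\Theta/4$. So the group uses at most $M$ centers.

Call the terminals and the members of $A$ *owners*. A terminal owns the objects at its two twins, and a member of $A$ owns the objects at its site. An owner of height $h$ *claims* a center if it sends at least $m_h/(4M)$ objects there. It sends fewer than $m_h/4$ objects to centers that it does not claim. Hence every owner claims a center.

A terminal claims at least two centers. Otherwise one center receives at least $3m_1/4$ objects from each twin. Its squared distances to the twins sum to at least $\Lambda^2/2$, so

$$f_t\ge m_1^\alpha\cdot\tfrac34m_1\cdot\tfrac12\Lambda^2\ge\tfrac38\Theta .$$

For every $h\ge1$ we have $m_h^{\alpha+1}\ge\Theta\Lambda^{-2h-\gamma}$. A center outside $B(w)$ is at distance at least $\Lambda^{h+1}/8$ from the objects owned by $w$. If $w$ claimed it, then

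$$
f_t\ge\Big(\frac{m_h}{4M}\Big)^{\alpha+1}\frac{\Lambda^{2h+2}}{64}\ge\frac{\Theta\Lambda^{2-\gamma}}{64(4M)^{\alpha+1}}\ge\Theta .
$$

So every claimed center lies in its owner's ball.

Suppose that two owners claim the same center. Their balls meet, so one is an ancestor of the other. Let their heights be $h>h'$. The lower owner supplies at least $m_{h'}/(4M)$ objects to the cell, and the upper owner's objects are at distance at least $\frac34\Lambda^h$ from the center. Since $m_{h'}^{\alpha}m_h\ge\Theta\Lambda^{-2h+\gamma}$,

$$
f_t\ge\Big(\frac{m_{h'}}{4M}\Big)^{\alpha}\frac{m_h}{4M}\cdot\frac{\Lambda^{2h}}2\ge\frac{\Theta\Lambda^{\gamma}}{2(4M)^{\alpha+1}}\ge\Theta .
$$

Thus different owners claim different centers, and the nesting of the balls proves the lemma. □

### B.4 Proof of Proposition 3

Suppose that a solution with $k'\le k$ clusters has $\Phi\le(C/\kappa)(k+1-k')$. We construct a selection that contradicts Proposition 1.

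**The number of centers is tight.** Since $\Phi\le kC$, every pin has a center within distance $1/(4N)$. By (G2), these hub centers are distinct and lie outside $B(\text{root})$. At most $\operatorname{nom}(\text{root})\le M$ other centers remain.

It follows that $k+1-k'\le2M$, so the skeleton has $f_t\le\Theta/\kappa<\Theta/4$. By Lemma 2, the *surplus*

$$
e(w)=\#\{\text{centers in }B(w)\}-\operatorname{nom}(w)
$$

is nonnegative at every vertex of positive height. At the root, this forces $k'=k$ and $e(\text{root})=0$. In particular, $\Phi\le C/\kappa$.

**The selection.** Call a gate *open* if a center lies within distance $1/4$ of its site, and *closed* otherwise. For a gate $c$ with child $u_c$, and for a choice node $v$, the facts in Appendix B.3 give

$$
e(c)\ge e(u_c)+\mathbf 1\{c\text{ is open}\},\qquad e(v)\ge\sum_{\text{gates }c\text{ of }v}e(c)-(R-1). \tag{11}
$$

If $e(v)=0$, then some gate $c$ of $v$ has $e(c)=0$. Select one such gate at each such node, and let $\Gamma$ be the resulting selection. By Eq. (11), every selected gate is closed.

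**Property 2.** Fix a commitment group and a marked gate $c$. Each marked gate strictly below $c$ replaces one slot in the subtree of $c$, and $c$ itself belongs to $A$. The subtree therefore contains exactly $\operatorname{nom}(c)+1$ twins and members of $A$. If $c$ is selected, then $e(c)=0$, and Lemma 2 gives $f_t\ge\Theta/4$.

This applies to the group $(x,g)$ whenever $g\in W_{|g|}$ on the path to $x$. The terminal of the random path is uniform, so

$$
\frac1{4L}\sum_b\mathbb E|W_b|\le\Phi\le C/\kappa .
$$

Property 2 follows because $\kappa>4$.

**Property 3.** Suppose that a test group contains $Z$ closed gates. Their $ZN$ objects are at distance at least $1/4$ from every center. At least half of them go to the hub centers, or at least half go to the other centers. There are at most $2N$ hub centers, each at distance at least $\Delta/2$. By convexity of $x\mapsto x^{\alpha+1}$ and the choice of $N$,

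$$
f_t\ge\Big(\frac{ZN}2\Big)^{\alpha+1}\min\Big\{\frac{\Theta}{4(2N)^\alpha},\ \frac1{16M^\alpha}\Big\}\ge\frac{Z^{\alpha+1}N\Theta}{\kappa}.
$$

Let $Z_j$ count the closed gates in $\mathcal E_j$. Summing over the test groups gives

$$
\frac1L\sum_j\mathbb EZ_j^{\alpha+1}\le\kappa\Phi\le C. \tag{12}
$$

Selected gates are closed, so property 3 holds.

**Property 1.** At the $i$-th choice node of the random path, let $\bar e_i$ be the expected surplus and $\bar c_i$ the expected number of closed gates. Since $Z_j\le Z_j^{\alpha+1}$, Eqs. (3) and (12) give $\sum_i\bar c_i\le CLD$.

At a choice node $v$, Eq. (11) yields

$$
\sum_c e(u_c)\le e(v)+\#\{\text{closed gates of }v\}.
$$

At a question node, the surpluses of the children sum to at most the surplus of the node. Hence $\bar e_1=0$ and $\bar e_{i+1}\le(\bar e_i+\bar c_i)/R$. Summing gives

$$
\frac1{LD}\sum_i\bar e_i\le\frac C{R-1}\le\frac14 .
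$$

A choice node without a selected gate has surplus at least one, so property 1 holds. All three properties now contradict Proposition 1. □

## C Completing the Reduction

### C.1 Proof of Theorem 1

**Size.** For fixed $C$ and $\alpha$, the numbers $L,R,D,H$ are constants. So $M$ and all quantities in Eqs. (4)–(5) are polynomial in $\nu$. A test makes a bounded number of random draws. Each draw has polynomially many outcomes, all of inverse-polynomial probability. The groups can therefore be listed in polynomial time. There is a polynomially bounded integer $P$ such that every group has at most $P$ objects and every weight lies in $[1/P,P]$.

**Removing the weights.** Increase $P$ to a perfect power so that $\lambda=P^{-\alpha-1}$ is rational. Add objects at $z_0$ to group $t$ until its size is

$$
n_t=\big\lceil P(P/w_t)^{1/\alpha}\big\rceil\ge P .
$$

Then $2^{-\alpha}\lambda w_t\le n_t^{-\alpha}\le\lambda w_t$. In the solution of Proposition 2, the added objects are served at $z_0$ and change no $f_t$. In any solution, deleting them cannot increase $f_t$. The padded instance of Eq. (1) therefore satisfies

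$$
\begin{aligned}
\psi\text{ satisfiable}&\ \Longrightarrow\ \mathrm{OPT}_k\le(\kappa+10)\lambda,\\
\psi\text{ far}&\ \Longrightarrow\ \mathrm{OPT}_{k'}\ge\frac{C\lambda}{2^\alpha\kappa}\,(k+1-k')\quad\text{for all }k'\ge1 .
\end{aligned}\tag{13}
$$

The second bound is trivial for $k'>k$.

**Extra clusters.** Take $\rho=(2k)^{\lceil1/\delta\rceil}$ copies of the padded instance, with separate groups for each copy, and ask for $\rho k$ clusters. Then $(\rho k)^{1-\delta}\le\rho/2$.

Let $n$ be the total number of objects. Place the copies at a polynomially large mutual distance $\Delta'$ with $n^{-\alpha}\Delta'^2/4\ge\rho C\lambda$. On the line, use translations. For ensembles, apply each $\Pi_h$ within every copy, and add enough repetitions of the partition into copies. The ensemble remains nested, and distances within a copy are unchanged.

If $\psi$ is satisfiable, the optimum with $\rho k$ clusters is at most $\rho(\kappa+10)\lambda$. Let $\theta$ be $\rho\lceil\kappa+10\rceil\lambda$.

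Suppose that $\psi$ is far, and consider a solution with at most $\rho k+\rho/2$ clusters. A cluster that meets two copies costs at least $n^{-\alpha}\Delta'^2/4\ge\rho C\lambda$. If no cluster does, let copy $i$ use $k_i$ clusters. By Eq. (13), the cost is at least

$$
\frac{C\lambda}{2^\alpha\kappa}\sum_{i=1}^\rho(k+1-k_i)\ \ge\ \frac{\rho\,C\lambda}{2^{\alpha+1}\kappa}.
$$

Choosing $C>2^{\alpha+1}\kappa\lceil\kappa+10\rceil K$ makes both bounds exceed $K\theta$. □

### C.2 Proof of Corollary 1

We let $C$ grow with $\nu$ and use Eq. (13). By Eq. (2), the numbers $R$, $D$ and $H$ are $2^{O(L)}$, and a test makes $2^{O(L)}$ draws. The padded instance can thus be constructed in time $\nu^{2^{O(L)}}$, with implied constants depending only on $\alpha$.

Each step of the recursion for $r_s$ adds at most a bounded number of exponentiations. Hence

$$\log^*L=O(S+\log^*C)=O(C^{1+1/\alpha}).$$

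Take $C=\lfloor c(\log^*\nu)^{\alpha/(\alpha+1)}\rfloor$ for a sufficiently small $c>0$. For large $\nu$, we have $C\ge1$ and $\log^*L\le\frac12\log^*\nu$. The construction then takes time at most $\nu^{\log\log\nu}$, and $\log^*n\le\log^*\nu+O(1)$.

The gap in Eq. (13) at $k'=k$ is $\Omega(C)=\Omega((\log^*n)^{\alpha/(\alpha+1)})$. A polynomial-time algorithm with a smaller ratio would distinguish satisfiable formulas from far ones in time $\nu^{O(\log\log\nu)}$. □
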